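\documentclass[notitlepage,amsmath,amssymb,aps,10pt,twocolumn,prl]{revtex4-2}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ps}{p_{\mathrm{s}}}
\newcommand{\vs}{v_{\mathrm{s}}}
\newcommand{\brev}{b_{\mathrm{rev}}}
\newcommand{\gap}{\lambda_{\mathrm{gap}}}
\newcommand{\Sloc}{\Sigma_{\mathrm{loc}}}
\newcommand{\Jt}{\overline{J}_t}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\divmu}{\mathrm{div}_{\mu}}

\begin{document}

\title{Thermodynamic Concentration Inequalities from Time Reversal:\\
A Short Proof without Tilted Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the thermodynamic concentration inequality of Bebon
and Godec, a finite-time tail bound for generalized currents. As in their work,
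the diffusion has Lipschitz drift, constant nondegenerate noise, a Poincar\'e
inequality, and a square-integrable initial density relative to the steady
state, and the bound is informative when the local dissipation is bounded on
the observed region. We multiply an exponential martingale of the path by one
of the reversed path and then condition on the deviation. The Feynman-Kac
semigroup, the tilted generator, the Lumer-Phillips theorem, and the eigenvalue
estimate of the existing proof are not needed. The argument applies to every
bounded continuous observable and yields the inequality with the same variance
constant and half the exponential scale. The bounds for entropy production and
for sample means follow at once.
\end{abstract}
\maketitle

Heat, work, and entropy production along a diffusive trajectory are line
integrals of a vector field $U$ over the path~\cite{Seifert}. Their time
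averages $\Jt=t^{-1}\int_0^tU(X_s)\circ dX_s$ are known as generalized
currents. The thermodynamic uncertainty relation limits how precise such a
current can be~\cite{TUR}. An error bar requires the opposite kind of
statement, namely an upper bound on the probability of a deviation at the
finite time $t$ of the measurement.

For time averages of scalar functions such bounds go back to Wu~\cite{Wu} and
Lezaud~\cite{Lezaud}. They were developed further by means of functional and
transportation-information inequalities~\cite{CG,GLWY,GGW} and, recently,
resolvent estimates~\cite{Zhu}. Currents of jump processes were treated
in~\cite{BGGG}. For currents of diffusions, Bebon and Godec~\cite{BG} obtained
a bound in terms of the spectral gap and the observed dissipation. They deduce
it from a theorem of Bebon, Godec, and Rohde~\cite{BGR}, whose proof is the
only one we know of. That proof identifies the generator of a Feynman-Kac
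semigroup, computes its adjoint and symmetric part, bounds the semigroup by the
Lumer-Phillips theorem, estimates a principal eigenvalue, and takes a Legendre
transform. Since the tilt changes the differential part of the generator, it is
natural to ask whether the tilted operator can be bypassed.

Here we show that it can. In the setting described next, write the probability
that $\Jt$ exceeds its stationary mean by at least $a$ as $N_\nu\e^{-t\ell}$,
where $N_\nu$ depends only on the initial law. We prove directly that
\begin{equation}
  a\le\sqrt{2\cC\ell}+\cD\ell,
  \label{eq:inverse}
\end{equation}
with the constants in Eq.~\eqref{eq:constants}. Solving for $\ell$ gives the
inequality of~\cite{BG}, with $\cD$ smaller by a factor of two. Beyond textbook
stochastic calculus and analysis, the proof uses one classical fact, the formula
for the drift of a time-reversed stationary diffusion~\cite{HP}. That formula
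involves neither the observable nor the spectral gap. The complete argument
occupies Apps.~A--C.

\emph{Setup.---}The process $X$ lives on $\mathbb{R}^d$, on a flat torus, or on
a smooth bounded domain with reflecting (no-flux) walls. Away from walls it
obeys
\begin{equation}
  dX_s=b(X_s)\,ds+dB_s,
  \label{eq:sde}
\end{equation}
where $b$ is Lipschitz and $B$ is a Brownian motion with covariance $2Ds$ for a
constant positive-definite matrix $D$. We assume an invariant probability
measure $d\mu=\ps\,dx$. By elliptic regularity $\ps$ is positive and
continuously differentiable~\cite{BKRS}. The drift splits as $b=\brev+\vs$,
with $\brev\equiv D\nabla\ln\ps$ and $\vs$ the local mean velocity. We write
$\langle\cdot\rangle_\mu$ for the $\mu$-average and $\|\cdot\|_2$,
$\|\cdot\|_\infty$ for the norms of $L^2(\mu)$, $L^\infty(\mu)$.

We assume the Poincar\'e inequality with a gap $\gap>0$,
\begin{equation}
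  \gap\Var_\mu(f)\le\langle\nabla f\cdot D\nabla f\rangle_\mu .
  \label{eq:poincare}
\end{equation}
By cutoff and mollification it extends from smooth test functions to all
$f\in L^2(\mu)$ with weak gradient in $L^2(\mu)$. The initial law $\nu\ll\mu$
satisfies $N_\nu\equiv\|d\nu/d\mu\|_2<\infty$.

Under the stationary law $\Prob^\mu$, the reversed path
$X^\dagger_s\equiv X_{t-s}$ is the diffusion with the opposite mean velocity,
\begin{equation}
  dX^\dagger_s=(\brev-\vs)(X^\dagger_s)\,ds+dB^\dagger_s .
  \label{eq:reversed}
\end{equation}
Here $B^\dagger$ is a Brownian motion with covariance $2Ds$ in the filtration
of $X^\dagger$ (see~\cite{HP} and App.~D).

The observable $U\not\equiv0$ is a bounded continuous vector field. The
Stratonovich integral $t\Jt$ is the limit in probability of the sums
$\sum_i\frac12[U(X_{s_i})+U(X_{s_{i+1}})]\cdot(X_{s_{i+1}}-X_{s_i})$ over
uniform partitions of $[0,t]$; App.~A shows that this limit exists. In the
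notation of~\cite{BG},
\begin{equation}
  W\equiv\vs\cdot U,\quad Q\equiv U\cdot DU,\quad
  \Sloc\equiv\vs\cdot D^{-1}\vs,
\end{equation}
and the mean and maximal dissipation rates seen by $U$ are
\begin{equation}
  \Sigma^U\equiv\langle\Sloc\mathbf{1}_{U\ne0}\rangle_\mu,\qquad
  \Sigma^U_\infty\equiv\|\Sloc\mathbf{1}_{U\ne0}\|_\infty .
\end{equation}

\emph{Concentration of generalized currents.---}Our main result is the
following. Under the assumptions above, and if $\Sigma^U_\infty<\infty$, we
have for all $t>0$ and $a\ge0$
\begin{equation}
  \Prob^\nu\bigl(\Jt-\E^\mu[\Jt]\ge a\bigr)
  \le N_\nu\exp\left[-\frac{t\cC}{\cD^2}\,
  h\!\left(\frac{\cD a}{\cC}\right)\right],
  \label{eq:main}
\end{equation}
where $h(u)\equiv1+u-\sqrt{1+2u}$ and
\begin{equation}
  \cC=2\|Q\|_\infty\left(1+\frac{\Sigma^U}{\gap}\right),\quad
  \cD=\frac{\sqrt{\Sigma^U_\infty\|Q\|_\infty}}{\gap}.
  \label{eq:constants}
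\end{equation}
The bound also holds with any larger constants, and doubling $\cD$ gives
exactly Eqs.~(9) and (10) of~\cite{BG}. If $\cD=0$, as under detailed balance,
the exponent is read as its limit $-ta^2/(2\cC)$. If $\Sigma^U_\infty=\infty$,
it is read as zero and the bound is trivial. The left tail is obtained by
applying Eq.~\eqref{eq:main} to $-U$.

We in fact prove Eqs.~\eqref{eq:inverse} and~\eqref{eq:main} whenever $W$ is
bounded and, for some $w\in\mathbb{R}$,
\begin{equation}
  \cC\ge2\|Q\|_\infty+\frac{2\|W-w\|_2^2}{\gap},\quad
  \cD\ge\frac{\|W-w\|_\infty}{\gap}.
  \label{eq:general}
\end{equation}
The choice $w=\langle W\rangle_\mu$ is the theorem of~\cite{BGR} quoted in
Eqs.~(A1) and (A2) of~\cite{BG}. The choice $w=0$ gives
Eq.~\eqref{eq:constants}. Indeed, as observed in~\cite{BG}, the Cauchy-Schwarz
inequality gives $W^2\le\Sloc\mathbf{1}_{U\ne0}\,Q$, so that
$\|W\|_2^2\le\Sigma^U\|Q\|_\infty$ and
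$\|W\|_\infty^2\le\Sigma^U_\infty\|Q\|_\infty$. The factor of two is saved
because $W$ need not be centered.

The proof examines the paths that realize the deviation. They can produce an
excess current in two ways. They can spend more time where $W$ is large, which
costs the Fisher information $I$ of their occupation density. They can also
move along $U$ faster than $\vs$ prescribes, and only the remaining cost
$\ell-I$ is available for this. Time reversal separates the two contributions,
since the current is odd and the occupation is even. The Poincar\'e inequality
then limits what the first contribution can achieve.

The individual ideas have precedents. Forward and backward martingales, and
their use for Stratonovich integrals, are due to Lyons and Zheng~\cite{LZ}.
F\"ollmer~\cite{Follmer} controlled Fisher information by evaluating a path
entropy in both directions of time. Estimating a probability through the
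conditioned law follows Csisz\'ar~\cite{Csiszar} and Marton~\cite{Marton}. Our
variational definition of $I$ is a form of that of Donsker and
Varadhan~\cite{DV}, and the division of the cost is familiar at long times from
joint density-current large deviations~\cite{MNW}. The expansion in App.~C is an
uncentered variant of one by Gao, Guillin, and Wu~\cite{GGW}, who combine it
with the semigroup bound of~\cite{Wu}. Our contribution is the pairing of
martingales in Eq.~\eqref{eq:key} and its use with conditioning, which replaces
the semigroup bound while keeping the prefactor $N_\nu$ and the full exponent.

\emph{Concentration of dissipation.---}Let $0\le K\le1$ be a continuous window
such that $\Sloc$ is bounded on $\{K>0\}$. The field $U=D^{-1}\vs K$ measures
the entropy produced in the window and has $Q=\Sloc K^2\le\Sigma^U_\infty$.
Hence Eq.~\eqref{eq:main} holds with
\begin{equation}
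  \cC_\Sigma=2\Sigma^U_\infty\left(1+\frac{\Sigma^U}{\gap}\right),\qquad
  \cD_\Sigma=\frac{\Sigma^U_\infty}{\gap}.
\end{equation}
These are the constants of the dissipation concentration inequality
of~\cite{BG}. There they require a separate estimate, whereas with the halved
scale they are a special case of Eq.~\eqref{eq:constants}.

\emph{Uncertainty quantification.---}For the mean $\widehat J_{n,t}$ of $\Jt$
over $n$ independent paths started from $\nu$, the same proof gives
Eqs.~\eqref{eq:inverse} and~\eqref{eq:main} with $nt$ and $N_\nu^n$ in place of
$t$ and $N_\nu$ (see the end of App.~C). Allotting probability $\alpha/2$ to
each tail, we find that with probability at least $1-\alpha$
\begin{equation}
  \bigl|\widehat J_{n,t}-\E^\mu[\Jt]\bigr|
  \le\sqrt{2\cC\ell_\alpha}+\cD\ell_\alpha,
\end{equation}
where $\ell_\alpha\equiv\log(2N_\nu^n/\alpha)/(nt)$ and $0<\alpha<1$. With the
constants~\eqref{eq:constants}, this is the confidence radius of~\cite{BG} with
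its non-Gaussian term halved.

\emph{Conclusion.---}For diffusions with Lipschitz drift, constant
nondegenerate noise, and a spectral gap, the thermodynamic concentration
inequality follows from two exponential martingales, Jensen's inequality, and
one use of the Poincar\'e inequality. No tilted operator appears, so its domain
and adjoint need not be discussed. The observable is never differentiated, and
the optimization over the tilt is that of a parabola. We have not revisited the
variance bounds or the second family of constants in~\cite{BG,BGR}.

\onecolumngrid
\section*{End Matter}
\twocolumngrid
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
\setcounter{equation}{0}

\emph{Appendix A: Two martingales.---}Throughout, $W$ is bounded and $\cC,\cD$
satisfy Eq.~\eqref{eq:general}. We work under $\Prob^\mu$. Almost sure
identities carry over to $\Prob^\nu$, which has density $\eta(X_0)$ with
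$\eta\equiv d\nu/d\mu$. We abbreviate $\int f\,ds\equiv\int_0^tf(X_s)\,ds$,
which is unchanged if $X$ is replaced by $X^\dagger$. For a bounded continuous
field $F$ let
\[
  M(F)\equiv\!\int_0^t\!F(X_s)\cdot dB_s,\quad
  M^\dagger(F)\equiv\!\int_0^t\!F(X^\dagger_s)\cdot dB^\dagger_s .
\]
Put $\Delta_i\equiv X_{s_{i+1}}-X_{s_i}$. By Eqs.~\eqref{eq:sde}
and~\eqref{eq:reversed}, the It\^o sums of $F$ along $X$ and along $X^\dagger$
converge in probability,
\begin{align*}
  \sum_iF(X_{s_i})\cdot\Delta_i
  &\to M(F)+\!\int\! F\cdot(\brev+\vs)\,ds,\\
  -\sum_iF(X_{s_{i+1}})\cdot\Delta_i
  &\to M^\dagger(F)+\!\int\! F\cdot(\brev-\vs)\,ds.
\end{align*}
Subtract these for $F=U$. Add them for $F=Y$, where $Y$ is a \emph{test field},
that is, a $C^1$ field with compact support in the interior of the state space.
In the second case the left side tends to minus the quadratic covariation of
$Y(X)$ and $X$, namely $-2\int\nabla\cdot(DY)\,ds$. With
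$\divmu F\equiv\ps^{-1}\nabla\cdot(\ps F)$ we obtain
\begin{align}
  \tfrac12\bigl[M(U)-M^\dagger(U)\bigr]&=t\Jt-\int W\,ds,
  \label{eq:odd}\\
  \tfrac12\bigl[M(Y)+M^\dagger(Y)\bigr]&=-\int\divmu(DY)\,ds.
  \label{eq:even}
\end{align}
A reflecting wall changes neither identity (App.~D). Taking the mean of
Eq.~\eqref{eq:odd} gives $\E^\mu[\Jt]=\langle W\rangle_\mu$.

For $k\ge0$ set $F_\pm\equiv Y\pm kU$ and
\begin{align*}
  Z&\equiv\exp\Bigl[M(F_+)-\int F_+\cdot DF_+\,ds\Bigr],\\
  Z^\dagger&\equiv\exp\Bigl[M^\dagger(F_-)-\int F_-\cdot DF_-\,ds\Bigr].
\end{align*}
These are terminal values of exponential martingales with bounded integrands,
so $\E^\mu[Z|X_0]=1$ and $\E^\mu[Z^\dagger]=1$. By the Cauchy-Schwarz
inequality,
\[
  \E^\nu\sqrt{ZZ^\dagger}
  \le\E^\mu[\eta(X_0)^2Z]^{1/2}\,\E^\mu[Z^\dagger]^{1/2}=N_\nu .
\]
The mean of $F_+\cdot DF_+$ and $F_-\cdot DF_-$ is $Y\cdot DY+k^2Q$. Inserting
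Eqs.~\eqref{eq:odd} and~\eqref{eq:even} therefore gives
\begin{equation}
  \E^\nu\exp\Bigl[kt\Jt-\int(kW+k^2Q+R_Y)\,ds\Bigr]\le N_\nu,
  \label{eq:key}
\end{equation}
where $R_Y\equiv\divmu(DY)+Y\cdot DY$ is a bounded function.

\emph{Appendix B: Conditioning on the deviation.---}Let
$A\equiv\{\Jt\ge\langle W\rangle_\mu+a\}$. We may assume $\Prob^\nu(A)>0$, and
we define $\ell$ by $\Prob^\nu(A)=N_\nu\e^{-t\ell}$. Since
$\Prob^\nu(\,\cdot\,|A)\ll\Prob^\mu$, there is a probability density $\rho$
with respect to $\mu$ such that
\[
  \E^\nu\Bigl[\frac1t\int f\,ds\Bigm|A\Bigr]=\langle f\rho\rangle_\mu
\]
for all bounded measurable $f$. Restrict the expectation in Eq.~\eqref{eq:key}
to $A$ and replace $\Jt$ by its lower bound there. The exponent is then
bounded, and Jensen's inequality for $\Prob^\nu(\,\cdot\,|A)$ yields
\begin{equation}
  k\bigl[a-\langle W(\rho-1)\rangle_\mu\bigr]-k^2\|Q\|_\infty
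  -\langle R_Y\rho\rangle_\mu\le\ell .
  \label{eq:jensen}
\end{equation}
The parameters $k$ and $Y$ can now be optimized separately. Define
\begin{equation}
  I\equiv\sup_Y\bigl[-\langle R_Y\rho\rangle_\mu\bigr].
  \label{eq:fisher}
\end{equation}
Taking $Y=0$ shows $I\ge0$, and taking $k=0$ in Eq.~\eqref{eq:jensen} shows
$I\le\ell$. Maximizing the parabola over $k\ge0$ gives
\begin{equation}
  a\le2\sqrt{\|Q\|_\infty(\ell-I)}+\langle W(\rho-1)\rangle_\mu .
  \label{eq:split}
\end{equation}

\emph{Appendix C: Using the spectral gap.---}We claim that
\begin{equation}
  y^2\equiv\Var_\mu(\sqrt\rho)\le I/\gap .
  \label{eq:variance}
\end{equation}
Replacing $Y$ by its real multiples in Eq.~\eqref{eq:fisher} shows that
$\langle\rho\,\divmu(DY)\rangle_\mu^2\le4I\langle\rho\,Y\cdot DY\rangle_\mu$.
By the Riesz representation theorem there is a vector field $\xi$ with
$\langle\rho\,\xi\cdot D\xi\rangle_\mu\le I$ and
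\[
  -\int\rho\,\nabla\cdot(\ps DY)\,dx=2\int\rho\,\xi\cdot(\ps DY)\,dx
\]
for all test fields $Y$. Since $\ps DY$ also ranges over all test fields,
$\rho$ has the weak gradient $2\rho\xi$. For $\epsilon>0$ the function
$f=\sqrt{\rho+\epsilon}$ thus has gradient $\rho\xi/\sqrt{\rho+\epsilon}$, and
$\langle\nabla f\cdot D\nabla f\rangle_\mu\le I$. Apply
Eq.~\eqref{eq:poincare} and let $\epsilon\to0$ to get Eq.~\eqref{eq:variance}.

Now write $\sqrt\rho=c+g$ with $c\equiv\langle\sqrt\rho\rangle_\mu$, so that
$\langle g\rangle_\mu=0$, $\|g\|_2=y$, and $c^2+y^2=1$. Then
\begin{gather*}
  \rho-1=(2cg-y^2)+g^2,\\
  \|2cg-y^2\|_2^2=4c^2y^2+y^4\le4y^2 .
\end{gather*}
As $\rho-1$ has mean zero, we may subtract $w$ from $W$, and so
\begin{equation}
  \langle W(\rho-1)\rangle_\mu\le2\|W-w\|_2\,y+\|W-w\|_\infty\,y^2 .
  \label{eq:shift}
\end{equation}
Combining Eqs.~\eqref{eq:split}--\eqref{eq:shift} and using the Cauchy-Schwarz
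inequality in $\mathbb{R}^2$, we arrive at
\begin{align*}
  a&\le2\sqrt{\|Q\|_\infty}\sqrt{\ell-I}
   +\frac{2\|W-w\|_2}{\sqrt{\gap}}\sqrt I+\cD I\\
   &\le\sqrt{2\cC\ell}+\cD\ell,
\end{align*}
which is Eq.~\eqref{eq:inverse}. For $\cD=0$ it says $\ell\ge a^2/(2\cC)$. For
$\cD>0$ it says $1+2\cD a/\cC\le(1+\cD\sqrt{2\ell/\cC})^2$, and the identity
$h(u)=\frac12(\sqrt{1+2u}-1)^2$ turns this into
$\ell\ge(\cC/\cD^2)\,h(\cD a/\cC)$. This proves Eq.~\eqref{eq:main}.
\hfill$\square$

For $n$ independent paths, multiply the $n$ copies of Eq.~\eqref{eq:key}. Take
$A=\{\widehat J_{n,t}\ge\langle W\rangle_\mu+a\}$, write its probability as
$N_\nu^n\e^{-nt\ell}$, and average over the $n$ paths in the definition of
$\rho$. Equation~\eqref{eq:jensen} and all later steps are unchanged.

\emph{Appendix D: Background on time reversal.---}We record the classical facts
behind Eq.~\eqref{eq:reversed}. On $\mathbb{R}^d$ we use the theorem of
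Haussmann and Pardoux~\cite{HP}. For constant $D$ it reads as follows. If $b$
is Lipschitz and $X_s$ has a density $p(\cdot,s)$ in
$L^2(0,t;H^1_{\mathrm{loc}})$, then $X^\dagger$ solves the martingale problem
with diffusion matrix $D$ and drift $-b+2D\nabla\ln p(\cdot,t-s)$. For
$p=\ps\in C^1$ the hypothesis holds and the drift is $\brev-\vs$. L\'evy's
characterization then identifies $B^\dagger$ as a Brownian motion.

On a torus or a smooth bounded domain (see also~\cite{Cattiaux}), both drifts
$\brev\pm\vs$ are bounded and continuous. The generators
$\mathcal{L}_\pm f=\divmu(D\nabla f)\pm\vs\cdot\nabla f$ of the two diffusions
have the same domain in $L^2(\mu)$. It consists of the $H^2$ functions with
$\hat n\cdot D\nabla f=0$ on any wall, where $\hat n$ is the inward normal. On
this domain
\[
  \langle g\,\mathcal{L}_+f-f\,\mathcal{L}_-g\rangle_\mu
  =\int\ps\vs\cdot\nabla(fg)\,dx=0,
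\]
because the stationary current $\ps\vs$ has no divergence and no flux through
the wall. The two transition semigroups are therefore adjoint in $L^2(\mu)$, so
$X^\dagger$ has the law of the stationary diffusion generated by
$\mathcal{L}_-$.

A wall adds the term $D\hat n\,dL_s$ to Eq.~\eqref{eq:sde} and its counterpart
to Eq.~\eqref{eq:reversed}. The local time $L$ is the limit of $\epsilon^{-1}$
times the time spent within distance $\epsilon$ of the wall, so the local time
of $X^\dagger$ is $L_t-L_{t-s}$. Both limits of It\^o sums in App.~A thus gain
the same term $\int_0^t(F\cdot D\hat n)(X_s)\,dL_s$. It cancels in
Eq.~\eqref{eq:odd}, and it is absent from Eq.~\eqref{eq:even} because $Y$
vanishes on the wall.

\end{document}
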